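# Strong Asymptotic Freeness of Layerwise Jacobians: A Sharp Criterion in the Haar Orthogonal Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins and Hayase showed that the Haar orthogonal weights of a multilayer perceptron are asymptotically free from the Jacobians of its activations. Their theorem concerns normalized traces, which do not detect extreme singular values. We prove that the operator norm of every polynomial in these matrices converges almost surely, and we determine exactly when the limits are the free ones. Strong asymptotic freeness holds if and only if an explicit finite matrix has spectral radius $\rho\le1$. In general, the limit norm of a polynomial of degree $n$ exceeds its free norm by a factor of at most $\max(1,\rho)^{n/2}$, and the base of this exponential is optimal. The theorem also covers tied weights, transposed weights, biases, skip connections and several inputs. For example, a ReLU perceptron with centered input is strongly asymptotically free exactly when it has at most two layers.

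## 1 Introduction

Free probability is a standard tool for computing spectra in wide neural networks. Consider the multilayer perceptron (MLP) of width $N$ and depth $L$,

$$h^\ell=W_\ell x^{\ell-1},\qquad x^\ell=\varphi^\ell(h^\ell),\qquad D_\ell=\operatorname{diag}\big((\varphi^\ell)'(h^\ell)\big),\tag{1.1}$$

where $W_\ell=\sigma_\ell O_\ell$, $\sigma_\ell>0$, and the $O_\ell$ are independent Haar orthogonal matrices. The theory of dynamical isometry [18] studies the Jacobian $J=D_LW_L\cdots D_1W_1$. The conditional Fisher information [14] is described by

$$H_1=I,\qquad H_{\ell+1}=\hat q_\ell I+W_{\ell+1}D_\ell H_\ell D_\ell W_{\ell+1}^\top,\qquad \hat q_\ell=\tfrac1N\textstyle\sum_i(x_i^\ell)^2.\tag{1.2}$$

Although the $D_\ell$ are functions of the weights, Collins and Hayase [7, Theorem 4.1] proved that the families

$$(W_1,W_1^\top),\ \dots,\ (W_L,W_L^\top),\ (D_1,\dots,D_L)\tag{1.3}$$

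are almost surely asymptotically free, assuming that $(D_1,\dots,D_L)$ has a joint limit distribution. Freeness determines the limit spectral distributions of $JJ^\top$ and $H_L$.

Worst-case gradient growth and admissible learning rates, however, depend on the largest eigenvalue. To read that eigenvalue off the free model one needs *strong* asymptotic freeness, meaning that the norms of polynomials, as well as their traces, converge to the free values. At this level the dependence between weights and activations is no longer negligible. We determine its effect exactly.

### 1.1 Main Results

Suppose that the empirical law of the entries of $x^0$ converges, together with its second moment, to the law of a variable $Z$ with $0<\mathbb EZ^4<\infty$. Let $G_1,\dots,G_L$ be standard Gaussians, independent of each other and of $Z$. Put $r_0^2=\mathbb EZ^2$, $X_0=Z/r_0$, and

$$q_\ell=\sigma_\ell^2r_{\ell-1}^2,\quad r_\ell^2=\mathbb E\,\varphi^\ell(\sqrt{q_\ell}G_\ell)^2,\quad X_\ell=\frac{\varphi^\ell(\sqrt{q_\ell}G_\ell)}{r_\ell},\quad \Delta_\ell=(\varphi^\ell)'(\sqrt{q_\ell}G_\ell).$$

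Use the indices $1,\dots,L,\bar1,\dots,\bar L$, with $\bar{\bar e}=e$. Set $a_\ell=X_{\ell-1}$ and $a_{\bar\ell}=G_\ell$. Let $\rho$ be the spectral radius of the $2L\times2L$ matrix

$$B_{ef}=\mathbb E\Big[\big(\mathbb E[a_ea_{\bar f}\mid\Delta_1,\dots,\Delta_L]-\mathbf 1_{e=\bar f}\big)^2\Big].\tag{1.4}$$

For a polynomial $P$, write $\|P\|$ for its norm in the free model. For the MLP, Theorem 4.1 gives the following.

First, $\|P(W,W^\top,D)\|$ converges almost surely to a deterministic limit, for every $P$.

Second, if $P$ has degree $n$ in the weights, then

$$\|P\|\ \le\ \lim_{N\to\infty}\|P(W,W^\top,D)\|\ \le\ \max(1,\rho)^{n/2}\,\|P\|,$$

and $\max(1,\rho)$ cannot be replaced by a smaller number. In particular,

$$\boxed{\text{the families (1.3) are strongly asymptotically free if and only if }\rho\le1.}$$

Both cases occur for common activations (Corollary 5.1). For ReLU with centered input, strong freeness holds exactly when $L\le2$. For $\tanh$ with $L=2$, it holds exactly when $\mathbb EX_1^4\le3/2$.

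Third, there is an equally sharp criterion for the polynomials that compose matrices only along the layers, as $J$ and $H_\ell$ do. It is satisfied at every depth by ReLU networks and by sigmoid networks with all $q_\ell\le1$. It fails for deep $\tanh$ networks with constant $q_\ell$ (Section 5.2).

Theorem 4.1 is proved for general networks built from a fixed number of matrix multiplications and coordinatewise maps. Its conclusions persist under small perturbations of the input and weights that are chosen after seeing the weights (Corollary 5.5).

### 1.2 Related Works

For Gaussian weights, Yang [21] proved freeness at the level of traces for general architectures. Our networks are modeled on his tensor programs, and Theorem 4.1(1) is the orthogonal counterpart of his result. Pastur [17] obtained the limit spectral distribution of $JJ^\top$ for orthogonal weights. For ReLU, a sign symmetry decouples the $D_\ell$ from the weights inside $J$ (Hanin and Nica [13]). Berlyand, Sarapin, Shmalo, Slavin and Sodin [2] proved convergence of $\|J\|$ for Gaussian ReLU networks.

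Strong freeness of random matrices from *independent* matrices is known; see [8, 11] and [22, Appendix D]. Outliers of polynomials in independent spiked matrices are studied in [1], and vector states of randomly rotated matrices in [6].

The closest threshold result we know is due to Zhang, Ji, Venkataramanan and Mondelli [22]. They study the top eigenvalue of $X^\top TX$, where $X$ is orthogonally invariant and the diagonal matrix $T$ depends on one product $X\beta$. Our criterion reduces to their threshold in that model (Section 6). We know of no earlier criterion for strong freeness of (1.3).

Several ideas in the proof come from elsewhere. Replacing the weights by independent ones at the cost of a bounded-rank error is the idea of [7]. Sequential conditioning comes from the analysis of message passing [4, 19]. The map $\Phi$ below has the form of Boca's free product of completely positive maps [3]. The passage from square sums of matrix coefficients to norms follows Haagerup [12] and Cowling, Haagerup and Howe [9]; see [15] for a related use in strong convergence. Our extremal polynomials are analogues of the non-backtracking operators used in community detection [5].

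### 1.3 Organization of the Paper

Section 2 describes the networks, the free model and the forward propagation. Section 3 introduces the transfer matrix and proves the key lemmas. Section 4 contains the main theorem. Section 5 applies it to the MLP, and Section 6 discusses its scope.

## 2 Preliminaries

We equip $\mathbb C^N$ with the normalized inner product $\langle\xi,\eta\rangle=N^{-1}\sum_i\bar\xi_i\eta_i$ and the associated norm. For matrices, $\|\cdot\|$ is the operator norm and $\operatorname{tr}$ is the normalized trace. Convergence of laws in $\mathcal W_2$ means weak convergence together with convergence of second moments. No relation is assumed between the random variables at different widths.

### 2.1 Setting

The *letters* are $1,\dots,L,\bar1,\dots,\bar L$, and $O_{\bar\ell}=O_\ell^\top$. A *network* starts from an array $z\in\mathbb R^{N\times m}$, whose columns hold the inputs and biases. For a fixed sequence of letters $s(1),\dots,s(M)$, it computes

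$$p^t=\psi_t(z,y^1,\dots,y^{t-1}),\qquad y^t=O_{s(t)}p^t\qquad(t=1,\dots,M),$$

where $\psi_t:\mathbb R^{m+t-1}\to\mathbb R$ acts on each row. Letters may repeat. We assume the following.

- **(n1)** $O_1,\dots,O_L$ are independent Haar orthogonal matrices, independent of $z$.
- **(n2)** The empirical law of the rows of $z$ converges almost surely in $\mathcal W_2$ to the law of a vector $Z$ with $\mathbb E|Z|^4<\infty$.
- **(n3)** Each $\psi_t$ is continuous and has at most linear growth.

We next define the limit network. Let $G_1,\dots,G_M$ be standard Gaussians, independent of each other and of $Z$. We construct variables $Y_t$ and a finite set of *arrows*, initially empty. Each arrow $e$ has a letter $s(e)$, a real random variable $a_e$, and a reverse arrow $\bar e$.

At step $t$, let $\Psi_t=\psi_t(Z,Y_1,\dots,Y_{t-1})$. Let $\Psi_t^\perp$ be its component in $L^2$ orthogonal to all existing $a_e$ with $s(e)=s(t)$. If $\Psi_t^\perp\ne0$, add two mutually reverse arrows $t,\bar t$, with letters $s(t),\overline{s(t)}$ and

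$$a_t=\Psi_t^\perp/\|\Psi_t^\perp\|_2,\qquad a_{\bar t}=G_t.$$

In either case, summing over the arrows now present, put

$$Y_t=\sum_{e:\,s(e)=s(t)}\mathbb E[a_e\Psi_t]\,a_{\bar e}.\tag{2.1}$$

For each letter $s$, the family $(a_e)_{s(e)=s}$ is orthonormal. All $a_e$ belong to $L^4$.

Finally, let $\delta:\mathbb R^{m+M}\to\mathbb R^{L'}$ be a bounded Borel function that is almost surely continuous at $(Z,Y)$. Put $\Delta=\delta(Z,Y)$, let $\nu$ be its law, and let $K=\operatorname{supp}\nu$. We consider random diagonal matrices $D_1,\dots,D_{L'}$, write $k_i=((D_1)_{ii},\dots,(D_{L'})_{ii})$, and assume:

- **(n4)** Almost surely, $k\in K^N$ for all large $N$, and $N^{-1}\sum_i|k_i-\delta(z_i,y_i)|\to0$.

The basic example is $k_i=\delta(z_i,y_i)$, but (n4) also allows a perturbation that depends on the weights in any way. The condition $k\in K^N$ excludes outliers that are already present in the diagonal matrices.

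### 2.2 The Free Model

Let $\mathcal D=C(K)$, with the state given by $\nu$. Let $\mathcal A$ be the algebraic free product of $\mathcal D$ and the group algebra of the free group on $u_1,\dots,u_L$, with $u_{\bar\ell}=u_\ell^*$. Let $\tau$ be the free product trace. Write $\|P\|_2=\tau(P^*P)^{1/2}$, and let $\|P\|$ be the norm of left multiplication by $P$ on $L^2(\mathcal A,\tau)$.

Given orthogonal matrices $V=(V_1,\dots,V_L)$ and $k\in K^N$, define $P(V,k)$ by substituting $V_\ell$ for $u_\ell$ and $\operatorname{diag}(d(k_i))$ for $d\in\mathcal D$. The network is *strongly asymptotically free* if almost surely

$$\operatorname{tr}P(O,k)\to\tau(P)\quad\text{and}\quad\|P(O,k)\|\to\|P\|\qquad(P\in\mathcal A).$$

By the Stone–Weierstrass theorem, it is equivalent to ask this for ordinary polynomials in the $O_\ell$, $O_\ell^\top$ and $D_j$.

A *word* of length $n$ is an expression

$$w=d_0u_{s_1}d_1\cdots u_{s_n}d_n,\qquad d_j\in\mathcal D.\tag{2.2}$$

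It is *reduced* if $\tau(d_j)=0$ whenever $1\le j<n$ and $s_{j+1}=\bar s_j$. Split each coefficient into its mean and its centered part. This shows that every word is a linear combination of reduced words of no greater length. By freeness, it also shows that reduced words of positive length have trace zero.

Consequently, by induction on the length, two reduced words $w,w'$ are orthogonal if their letter sequences differ, and otherwise

$$\tau(w^*w')=\prod_j\tau(\bar d_jd_j').\tag{2.3}$$

Thus $\mathcal A$ is an orthogonal direct sum, indexed by letter sequences, of algebraic tensor products of copies of $\mathcal D$ and $\mathcal D\cap\ker\tau$. The *degree* of $P$ is the largest length in its expansion.

### 2.3 Haar Orthogonal and Diagonal Matrices

We use the following theorem of Fan, Sun and Wang [11, Section 4.2]. Suppose that a tuple of deterministic matrices converges in trace and in norm to a tuple in a $C^*$-algebra with a faithful trace. Then the same holds jointly with independent GOE matrices, whose limits are free semicircular elements, free from that tuple.

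The next proposition is known; see [22, Appendix D.2.1]. We derive it using the coupling of Collins and Male [8].

**Proposition 2.1.** *Let $k\in K^N$ be deterministic, with empirical laws converging to $\nu$. Let $V_1,\dots,V_L$ be independent Haar orthogonal matrices. Then $\operatorname{tr}P(V,k)\to\tau(P)$ and $\|P(V,k)\|\to\|P\|$ in probability, for every $P\in\mathcal A$.*

*Proof.* Choose signs $\epsilon_i$ with product $-1$ such that the empirical law of $(k_i,\epsilon_i)$ tends to the product of $\nu$ and the uniform law on $\{\pm1\}$. The corresponding diagonal matrices converge in trace and in norm, because their joint entries lie in the support of the limit. After conditioning on the determinants, we have $V_\ell=\operatorname{diag}(\epsilon)^{j_\ell}U_\ell$, with fixed $j_\ell\in\{0,1\}$ and independent Haar $U_\ell\in SO(N)$.

Let $A_1,\dots,A_L$ be independent commutators of two independent GOE matrices. The limit law $\mu$ of $iA_\ell$ is symmetric. It has no atoms, as holds for every nonconstant self-adjoint polynomial in free semicircular elements [20].

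The laws of $U_\ell$ and $A_\ell$ are invariant under orthogonal conjugation. We may therefore couple them so that one Haar basis puts both in real normal form. In that basis $U_\ell$ has rotation angles $0\le\vartheta_1\le\dots\le\vartheta_{\lfloor N/2\rfloor}\le\pi$, and $A_\ell$ has blocks $\lambda_j\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ with $0\le\lambda_1\le\lambda_2\le\cdots$.

Let $F$ be the continuous odd function with $F(t)=\pi\mu([-t,t])$ for $t\ge0$. Both increasing sequences $(\vartheta_j)$ and $(F(\lambda_j))$ equidistribute in $[0,\pi]$. Hence $\|U_\ell-\exp(iF(-iA_\ell))\|\to0$ in probability.

By the cited theorem, the $U_\ell$ converge in trace and in norm, jointly with the diagonal matrices, to free Haar unitaries that are free from the diagonal algebra. Multiplying them by unitaries of that algebra does not change this joint distribution. Since the traces are faithful, it does not change the norms either. ∎

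We need a version that is uniform over small changes of $k$, and that includes matrix coefficients.

**Lemma 2.2.** *Let $\hat k\in(\mathbb R^{L'})^N$ be deterministic, with empirical laws converging to $\nu$. Let $\theta_N\to0$ and*
$$\mathcal S_N=\Big\{k\in K^N:\ \tfrac1N\textstyle\sum_i|k_i-\hat k_i|\le\theta_N\Big\}.$$
*Let $\xi,\eta$ be deterministic unit vectors, let $P\in\mathcal A$, and let $w$ be a reduced word of positive length. Let $F(V,k)$ be any of*
$$|\operatorname{tr}P(V,k)-\tau(P)|,\qquad\big|\|P(V,k)\|-\|P\|\big|,\qquad|\langle\xi,w(V,k)\eta\rangle|.$$
*For independent Haar $V_\ell$ and every $\varepsilon>0$, we have $\mathbb P(\sup_{k\in\mathcal S_N}F(V,k)>\varepsilon)\le N^{-2}$ for all large $N$.*

*Proof.* Condition throughout on the determinants of the $V_\ell$. The function $F$ is bounded and is Lipschitz in $V$ for the unnormalized Hilbert–Schmidt metric, uniformly in $N$ and $k$. Concentration on the components of $O(N)^L$ [16, Theorem 5.17] gives

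$$\mathbb P(F>\mathbb EF+t)\le e^{-cNt^2}.\tag{2.4}$$

There is also a modulus of continuity $\omega$, independent of $N$ and $V$, such that replacing $k$ by $k'$ changes $P(V,k)$ and $w(V,k)$ by at most $\omega(\max_i|k_i-k_i'|)$ in norm.

We claim that $\mathbb EF(V,k)\to0$ along every deterministic sequence $k\in\mathcal S_N$. For the first two choices of $F$, this is Proposition 2.1. For the third, by concentration it suffices to show that $A=\mathbb Ew(V,k)$ tends to zero in norm.

Conjugating all $V_\ell$ by a diagonal sign matrix shows that $A$ is diagonal. Conjugating them by a transposition shows that

$$|A_{ii}-A_{jj}|\le\omega(|k_i-k_j|).$$

Proposition 2.1 gives $N^{-1}\sum_jd(k_j)A_{jj}\to\tau(dw)=0$ for every $d\in\mathcal D$. Suppose that $|A_{ii}|\ge\varepsilon$ along a subsequence, with $i=i(N)$. We may assume that $k_i$ converges to a point of $K$. Choose $d\ge0$ with $\tau(d)=1$, supported in a small neighborhood of that point. This is possible because $K=\operatorname{supp}\nu$. The weighted average above is then eventually within $\varepsilon/2$ of $A_{ii}$, a contradiction.

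The claim implies $\sup_{k\in\mathcal S_N}\mathbb EF(V,k)\to0$. Now choose $h>0$ with $\omega(2h)<\varepsilon/2$, and partition $K$ into finitely many cells of diameter at most $2h$. Each $k\in\mathcal S_N$ has at most $\theta_NN/h$ indices with $|k_i-\hat k_i|>h$. Classify $k$ by this set of indices and by the cells containing the corresponding entries. There are $e^{o(N)}$ classes, and two members of a class differ by at most $2h$ in every coordinate. Apply (2.4) to one member of each class and take a union bound. ∎

### 2.4 Forward Propagation

We repeat the construction of Section 2.1 at width $N$, keeping only the directions that survive in the limit. At step $t$, let $\hat p^t=\psi_t(z,\hat y^1,\dots,\hat y^{t-1})$.

If $t$ is an arrow, let $a_t^N$ be the normalized component of $\hat p^t$ orthogonal to the existing $a_e^N$ with $s(e)=s(t)$. Should that component vanish, choose a unit vector orthogonal to them by a fixed measurable rule. Set $a_{\bar t}^N=O_{s(t)}a_t^N$. Whether or not $t$ is an arrow, put

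$$\hat y^t=\sum_{e:\,s(e)=s(t)}\langle a_e^N,\hat p^t\rangle\,a_{\bar e}^N,$$

summing over the arrows now present. The vectors with a given letter are orthonormal, and

$$O_{s(e)}a_e^N=a_{\bar e}^N\quad\text{for every arrow }e.\tag{2.5}$$

Let $\mathcal F_N$ be generated by $z$ and all the $a_e^N$. Put $\hat k_i=\delta(z_i,\hat y_i)$, which is $\mathcal F_N$-measurable.

**Proposition 2.3.** *Assume (n1)–(n3).*

1. *Given $\mathcal F_N$, the $O_\ell$ are independent, and each is uniform on the orthogonal matrices satisfying its constraints (2.5).*
2. *Almost surely, $\|y^t-\hat y^t\|\to0$ for each $t$, and the empirical law of the rows of $(z,\hat y,(a_e^N)_e)$ converges in $\mathcal W_2$ to the law of $(Z,Y,(a_e)_e)$.*

*Proof.* We prove both assertions by induction over the steps. Convergence in $\mathcal W_2$ is preserved by continuous maps of linear growth, and it implies convergence of inner products. So we may append $\hat p^t$ to the convergent family, and also $a_t^N$ if $t$ is an arrow. These vectors are determined by what has already been revealed.

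If $t$ is an arrow, the induction hypothesis makes $a_{\bar t}^N$ conditionally uniform on the unit sphere of the orthogonal complement of the earlier vectors with letter $\overline{s(t)}$. Conditioning on its value adds one constraint and preserves uniformity. This proves (1).

On an enlarged probability space, write $a_{\bar t}^N=\Pi g/\|\Pi g\|$. Here $g$ is a standard Gaussian vector independent of the revealed data, and $\Pi$ is a projection of bounded corank determined by those data. Gaussian tail bounds and Borel–Cantelli give $\|g\|\to1$ and $\|a_{\bar t}^N-g\|\to0$ almost surely. Apply Hoeffding's inequality conditionally to a countable convergence-determining family of bounded Lipschitz functions. It shows that appending $g$ appends an independent standard Gaussian to the limit law. We may then append $\hat y^t$, whose limit is (2.1).

Finally,

$$\|y^t-\hat y^t\|\le\|p^t-\hat p^t\|+\Big\|\hat p^t-\sum_{s(e)=s(t)}\langle a_e^N,\hat p^t\rangle a_e^N\Big\|.$$

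The first term tends to zero by (n3), since the earlier columns of $(z,y,\hat y)$ converge in $\mathcal W_2$ to those of $(Z,Y,Y)$. The second is zero if $t$ is an arrow, and otherwise tends to $\|\Psi_t^\perp\|_2=0$. ∎

Under (n4), the boundedness and almost sure continuity of $\delta$ now show that the empirical law of $\hat k$ tends to $\nu$, and that almost surely

$$\tfrac1N\textstyle\sum_i|k_i-\hat k_i|\to0,\qquad\langle a_e^N,\operatorname{diag}(d(k_i))\,a_f^N\rangle\to\mathbb E[a_e\,d(\Delta)\,a_f]\quad(d\in\mathcal D).\tag{2.6}$$

## 3 Key to Strong Asymptotic Freeness

### 3.1 The Transfer Matrix

A *layering* consists of a finite set of layers, a layer $o(s)$ for each letter $s$, and a subvector $\Delta_v$ of $\Delta$ for each layer $v$. We view $u_s$ as a map from layer $o(s)$ to layer $o(\bar s)$. Let $\mathcal D_v\subset\mathcal D$ consist of the functions of the coordinates in $\Delta_v$.

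The word (2.2) is a *path* from $v_n$ to $v_0$ if there are layers $v_0,\dots,v_n$ with

$$d_j\in\mathcal D_{v_j},\qquad o(s_j)=v_j,\qquad o(\bar s_j)=v_{j-1}.$$

Let $\mathcal A_{vv'}$ be the span of the paths from $v'$ to $v$. An element of some $\mathcal A_{vv'}$ is called *layered*. Its reduced expansion consists of paths from $v'$ to $v$. The *trivial layering* has one layer, carrying all of $\Delta$. For it, every element of $\mathcal A$ is layered.

Fix a layering and write $o(e)=o(s(e))$. For arrows $e,f$, define $c_{ef}\in L^2(\nu)$ by

$$c_{ef}=\begin{cases}\mathbb E[a_ea_{\bar f}\mid\Delta_v]-\mathbf 1_{e=\bar f}&\text{if }o(e)=o(\bar f)=v,\\0&\text{if }o(e)\ne o(\bar f).\end{cases}$$

By orthonormality, $c_{ef}$ is centered whenever $s(f)=\overline{s(e)}$.

**Definition 3.1.** The *transfer matrix* $B$ is indexed by the pairs $(e,e')$ of arrows with $s(e)=s(e')$, and has entries
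$$B_{(e,e'),(f,f')}=\int c_{ef}\,c_{e'f'}\,d\nu.$$
Its spectral radius is denoted by $\rho$, with $\rho=0$ if there are no arrows.

Let $\mathcal H_0$ be the closed span in $L^2$ of the variables $d(\Delta)a_e$ with $d\in\mathcal D$. The algebra $\mathcal D$ acts on it by multiplication. Let $E_s=\operatorname{span}\{a_e:s(e)=s\}$, and define a partial isometry from $E_s$ onto $E_{\bar s}$ by

$$T_s\xi=\sum_{s(e)=s}\langle a_e,\xi\rangle\,a_{\bar e}.$$

By the direct sum decomposition of $\mathcal A$, there is a unique linear map $\Phi:\mathcal A\to\mathcal B(\mathcal H_0)$ such that

$$\Phi(w)=d_0T_{s_1}d_1\cdots T_{s_n}d_n\quad\text{for reduced words }w.$$

Put $\phi_e(P)=\langle a_e,\Phi(P)a_e\rangle$. Neither $\Phi$ nor $\phi_e$ depends on the layering.

For a reduced path of length $n\ge1$, expanding the $T_s$ gives

$$\langle\xi,\Phi(w)\eta\rangle=\sum_{\substack{e_1,\dots,e_n\\s(e_j)=s_j}}\langle\xi,d_0a_{\bar e_1}\rangle\Big(\prod_{j=1}^{n-1}\int c_{e_je_{j+1}}d_j\,d\nu\Big)\langle a_{e_n},d_n\eta\rangle.\tag{3.1}$$

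The indicator in $c_{e_je_{j+1}}$ contributes nothing, because $e_j=\bar e_{j+1}$ forces $\tau(d_j)=0$.

### 3.2 Growth of the Coefficients

The next three lemmas are deterministic.

**Lemma 3.2.** *For every $r>\max(1,\rho)$ there is a constant $C$ such that*
$$|\phi_e(P)|\le Cr^{n/2}\|P\|_2$$
*for all arrows $e$, all $n$, and all layered $P$ of degree at most $n$.*

*Proof.* In length zero, $|\phi_e(d)|\le\|a_e\|_4^2\|d\|_2$. Fix a letter sequence $\mathbf s$ of length $j\ge1$. By (2.3) and (3.1), on reduced paths with these letters, $\phi_e$ is the inner product with the tensor

$$t_{\mathbf s}=\sum_{s(e_i)=s_i}\mathbb E[a_ea_{\bar e_1}\mid\Delta]\otimes c_{e_1e_2}\otimes\dots\otimes c_{e_{j-1}e_j}\otimes\mathbb E[a_{e_j}a_e\mid\Delta]\in L^2(\nu)^{\otimes(j+1)}.$$

Expanding $\sum_{\mathbf s}\|t_{\mathbf s}\|^2$ gives a sum over pairs of arrow sequences with the same letters. It equals $\mathbf x^\top B^{j-1}\mathbf y$ for two vectors $\mathbf x,\mathbf y$ that do not depend on $j$, so it is $O(r^j)$. Sum over $j\le n$ and apply the Cauchy–Schwarz inequality. ∎

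The following is a form of Haagerup's inequality [12]. For Bożejko's extension to free products, see [10].

**Lemma 3.3.** *Let $\mathcal G\subset\mathcal D$ be finite-dimensional. There is a constant $C_{\mathcal G}$ such that*
$$\|P\|\le C_{\mathcal G}(n+1)\|P\|_2$$
*whenever $P$ is a linear combination of reduced words of length $n$ with all coefficients in $\mathcal G$.*

*Proof.* After enlarging $\mathcal G$, choose a real orthonormal basis $(g_\alpha)$ containing $1$. On $L^2(\mathcal A,\tau)$, let $\Pi_s$ project onto the closed span of the reduced words with $d_0=1$ and $s_1=s$. The range of $1-\Pi_{\bar s}$ is spanned by the reduced words $w$ for which $u_sw$ is reduced. Hence $u_s(1-\Pi_{\bar s})=\Pi_su_s$. Call this partial isometry $\lambda_s$. By (2.3),

$$u_s=\lambda_s+\lambda_{\bar s}^*,\qquad\lambda_s^*d\lambda_t=\mathbf 1_{s=t}\,\tau(d)\,\lambda_s^*\lambda_s.$$

In a reduced word, every factor $\lambda_{\bar s_j}^*d_j\lambda_{s_{j+1}}$ therefore vanishes, and

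$$w=\sum_{j=0}^n(d_0\lambda_{s_1}\cdots d_{j-1}\lambda_{s_j})\,d_j\,(\lambda_{\bar s_{j+1}}^*d_{j+1}\cdots\lambda_{\bar s_n}^*d_n).$$

The operators $g_\alpha\lambda_s$ are partial isometries with orthogonal ranges. Thus their products $\Lambda_I$ of any fixed length satisfy $\sum_I\Lambda_I\Lambda_I^*\le1$.

Expand $P$ in the orthonormal reduced words with coefficients $g_\alpha$. For each $j$, the corresponding part of $P$ has the form

$$\sum_{I,\alpha,I'}x_{I\alpha I'}\,\Lambda_Ig_\alpha\Lambda_{I'}^*,\qquad\sum|x_{I\alpha I'}|^2=\|P\|_2^2.$$

For fixed $\alpha$, this is the product of a row contraction, the matrix $(x_{I\alpha I'})_{I,I'}\otimes g_\alpha$, and a column contraction. Its norm is at most $\|g_\alpha\|_\infty\|P\|_2$. Sum over $\alpha$ and $j$. ∎

**Lemma 3.4.** *Let $1\le r<\rho$. For every sufficiently large $n$, there is a layered $Q$ of degree $n$, with polynomial coefficients, such that*
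$$\max_{e,f}|\langle a_e,\Phi(Q)a_f\rangle|>r^{n/2}\|Q\|.$$

*Proof.* Choose $\varepsilon\in(0,\rho)$ with $(\rho-\varepsilon)^2>r(\rho+\varepsilon)$. Approximate each $c_{ef}$ in $L^2(\nu)$ by a real polynomial $\tilde c_{ef}\in\mathcal D_{o(e)}$. Take it to be zero if $o(e)\ne o(\bar f)$, and centered if $s(f)=\overline{s(e)}$. On the index set of $B$, define

$$B'_{(e,e'),(f,f')}=\int\tilde c_{ef}\,c_{e'f'}\,d\nu,\qquad B''_{(e,e'),(f,f')}=\int\tilde c_{ef}\,\tilde c_{e'f'}\,d\nu.$$

For a sufficiently good approximation, the spectral radius of $B'$ exceeds $\rho-\varepsilon$, and that of $B''$ is less than $\rho+\varepsilon$. Fix such an approximation and set

$$Q_{ef}=\sum_{e_1=e,\ e_2,\dots,e_{n-1},\ e_n=f}u_{s(e_1)}\tilde c_{e_1e_2}u_{s(e_2)}\cdots\tilde c_{e_{n-1}e_n}u_{s(e_n)}.$$

Every nonzero summand is a reduced path from $o(f)$ to $o(\bar e)$. For $s(e')=s(e)$ and $s(f')=s(f)$, formulas (3.1) and (2.3) give

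$$\langle a_{\bar e'},\Phi(Q_{ef})a_{f'}\rangle=\big((B')^{n-1}\big)_{(e,e'),(f,f')},\qquad\|Q_{ef}\|_2^2=\big((B'')^{n-1}\big)_{(e,e),(f,f)}.$$

Some entry of $(B')^{n-1}$ has modulus at least $c(\rho-\varepsilon)^n$, with $c>0$ independent of $n$. Lemma 3.3 gives $\|Q_{ef}\|\le C(n+1)(\rho+\varepsilon)^{n/2}$ for all $e,f$. The choice of $\varepsilon$ completes the proof. ∎

### 3.3 Replacement of the Weights

Let $V_1,\dots,V_L$ be independent Haar matrices, independent of the network and of $k$. For an arrow $e$ with unbarred letter $\ell$, put $b_e^N=V_\ell a_e^N$. Define

$$F_\ell^N=\operatorname{span}\{a_{\bar e}^N,\ b_e^N:\ s(e)=\ell\}.$$

The families $(a_{\bar e}^N)$ and $(b_e^N)$ are each orthonormal. So we can choose, as a measurable function of them, an orthogonal matrix $R_\ell$ that sends each $a_{\bar e}^N$ to $b_e^N$ and fixes $(F_\ell^N)^\perp$ pointwise. Set

$$\tilde O_\ell=R_\ell O_\ell.$$

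**Lemma 3.5.** *Almost surely, for all $P\in\mathcal A$, all reduced words $w$ of positive length, and all arrows for which the expressions are defined,*

$$\|P(\tilde O,k)\|\to\|P\|,\qquad\langle a_e^N,w(\tilde O,k)a_f^N\rangle\to0,\tag{3.2}$$

$$\operatorname{tr}P(O,k)\to\tau(P),\qquad\langle b_e^N,P(O,k)b_e^N\rangle\to\tau(P).\tag{3.3}$$

*Proof.* Condition on $\mathcal F_N$ and the $b_e^N$. By Proposition 2.3(1), the $\tilde O_\ell$ are independent and uniform subject to $\tilde O_\ell a_e^N=b_e^N$. This is also the conditional law of $V$. Hence $\tilde O$ is a tuple of independent Haar matrices, independent of $\mathcal F_N$.

By (2.6), there is a deterministic sequence $\theta_N\to0$ such that almost surely $N^{-1}\sum_i|k_i-\hat k_i|\le\theta_N$ for all large $N$. Indeed, choose increasing $N_j$ such that the supremum of these averages over $N\ge N_j$ exceeds $1/j$ with probability at most $2^{-j}$, and put $\theta_N=1/j$ for $N_j\le N<N_{j+1}$.

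Apply Lemma 2.2 to $\tilde O$, conditionally on $\mathcal F_N$. Almost surely, the conditional probability of its exceptional event is eventually at most $N^{-2}$. Intersect the exceptional event with the event that this bound holds. The resulting probabilities are summable, so Borel–Cantelli gives (3.2) and $\operatorname{tr}P(\tilde O,k)\to\tau(P)$.

The difference $P(O,k)-P(\tilde O,k)$ has bounded rank and norm, which gives the first limit in (3.3). The vector $b_e^N$ is uniform on the unit sphere and independent of $(O,k)$. Concentration on the sphere gives the second limit.

Since $\mathcal D$ is separable, one event of probability one serves for all $P$ and $w$. ∎

### 3.4 The Limit Representation

Fix an outcome for which (n4), (2.6), (3.2) and (3.3) hold, and fix a free ultrafilter on $\mathbb N$. Let $\mathcal H$ be the Hilbert space ultraproduct of the spaces $\mathbb C^N$. A bounded sequence of matrices acts on $\mathcal H$, with norm equal to the ultralimit of its norms. The sequences $P(O,k)$ and $P(\tilde O,k)$ thus define $*$-representations $\pi$ and $\tilde\pi$ of $\mathcal A$. They agree on $\mathcal D$, and $\|\tilde\pi(P)\|=\|P\|$.

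By (2.6), we may identify $\mathcal H_0$ with a subspace of $\mathcal H$, compatibly with the action of $\mathcal D$, so that $a_e$ is the class of $(a_e^N)$. By (2.5) and (3.2),

$$\pi(u_s)=T_s\ \text{ on }E_s,\qquad\tilde\pi(w)\mathcal H_0\perp\mathcal H_0\ \text{ for reduced }w\text{ of positive length}.\tag{3.4}$$

Write $b_e$ and $R_\ell$ for the classes of the corresponding sequences, and put

$$F_\ell=E_{\bar\ell}\oplus\tilde\pi(u_\ell)E_\ell=\operatorname{span}\{a_{\bar e},b_e:s(e)=\ell\}.$$

By (3.2), the Gram matrix of the vectors spanning $F_\ell^N$ tends to the identity. Therefore

$$\tilde\pi(u_\ell)=R_\ell\pi(u_\ell),\qquad R_\ell\text{ is unitary and fixes }F_\ell^\perp\text{ pointwise}.\tag{3.5}$$

**Lemma 3.6.** *For all $\xi,\eta\in\mathcal H_0$ and $P\in\mathcal A$, we have $\langle\xi,\pi(P)\eta\rangle=\langle\xi,\Phi(P)\eta\rangle$.*

*Proof.* We first show that, for $\zeta\in\mathcal H$,

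$$\zeta\perp E_s\ \text{ and }\ \tilde\pi(u_s)\zeta\perp E_{\bar s}\quad\Longrightarrow\quad\pi(u_s)\zeta=\tilde\pi(u_s)\zeta.\tag{3.6}$$

If $s=\ell$, the hypotheses say that $\tilde\pi(u_\ell)\zeta\perp F_\ell$, and we use $\pi(u_\ell)=R_\ell^*\tilde\pi(u_\ell)$. If $s=\bar\ell$, they say that $\zeta\perp F_\ell$, and we use $\pi(u_{\bar\ell})=\tilde\pi(u_{\bar\ell})R_\ell$.

It suffices to prove the lemma for reduced words, and we induct on the length. Length zero is clear. Let $w=w'u_sd$ be reduced, and write $d\eta=\eta_1+\eta_2$ with $\eta_1\in E_s$ and $\eta_2\in\mathcal H_0\ominus E_s$.

We have $\pi(u_s)\eta_1=T_sd\eta\in\mathcal H_0$. By induction, $\eta_1$ contributes $\langle\xi,\Phi(w')T_sd\eta\rangle=\langle\xi,\Phi(w)\eta\rangle$.

Now consider $\eta_2$. Every nonempty final segment $w''$ of $w'u_s$ is reduced and has positive length. So $\tilde\pi(w'')\eta_2\perp\mathcal H_0$ by (3.4). Since also $\eta_2\perp E_s$, we can apply (3.6) at every letter, from right to left. It gives

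$$\pi(w'u_s)\eta_2=\tilde\pi(w'u_s)\eta_2\perp\xi.$$

Thus $\eta_2$ contributes nothing. ∎

## 4 Strong Asymptotic Freeness of Layerwise Jacobians

**Theorem 4.1.** *Assume (n1)–(n4). Almost surely, the following hold for every $P\in\mathcal A$.*

1. *$\operatorname{tr}P(O,k)\to\tau(P)$.*
2. *$\|P(O,k)\|$ converges to the deterministic number*
$$\|P\|_*=\max\Big\{\|P\|,\ \sup_{e,\ Q\in\mathcal A}\ \lim_{j\to\infty}\phi_e\big(Q^*(P^*P)^jQ\big)^{1/(2j)}\Big\}.$$

*Fix any layering, and let $\rho$ be the spectral radius of its transfer matrix.*

3. *Every layered $P$ of degree $n$ satisfies*
$$\|P\|\le\|P\|_*\le\max(1,\rho)^{n/2}\|P\|.$$
4. *If $1\le r<\rho$, then for every sufficiently large $n$ there is a layered $P$ of degree $n$, with polynomial coefficients, such that $\|P\|_*>r^{n/2}\|P\|$.*

*Consequently, the norms of all layered polynomials converge to their free values if and only if $\rho\le1$. In particular, the network is strongly asymptotically free if and only if $\rho\le1$ for the trivial layering.*

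*Proof.* Assertion (1) is contained in (3.3). For the rest, we work with the representations of Section 3.4.

*Step 1: the subspace on which the two representations agree.* Fix a layering. For each layer $v$, put

$$\mathcal K_v=\overline{\operatorname{span}}\big\{\pi(Q)\xi:\ 1\le\ell\le L,\ \xi\in F_\ell,\ Q\in\mathcal A_{v,o(\bar\ell)}\big\}.$$

The operators $\pi(\mathcal A_{vv'})$ map $\mathcal K_{v'}$ into $\mathcal K_v$. Since $\mathcal A_{vv'}^*=\mathcal A_{v'v}$, they also map $\mathcal K_{v'}^\perp$ into $\mathcal K_v^\perp$.

We have $F_\ell\subset\mathcal K_{o(\bar\ell)}$, so $R_\ell$ fixes $\mathcal K_{o(\bar\ell)}^\perp$ pointwise. By (3.5), $\pi(u_s)=\tilde\pi(u_s)$ on $\mathcal K_{o(s)}^\perp$ for both $s=\ell$ and $s=\bar\ell$. Following a path one letter at a time, we obtain

$$\pi(P)=\tilde\pi(P)\quad\text{on }\mathcal K_{v'}^\perp\qquad(P\in\mathcal A_{vv'}).$$

*Step 2: reduction to the functionals $\phi_e$.* Let $P\in\mathcal A_{vv'}$ and $A=\pi(P^*P)$. The space $\mathcal K_{v'}$ reduces $A$. By Step 1, the norm of $A$ on its complement is at most $\|P\|^2$.

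By the spectral theorem, the norm of $A$ on $\mathcal K_{v'}$ is the supremum of $\lim_j\langle\zeta,A^j\zeta\rangle^{1/j}$ over any family of vectors $\zeta$ with dense span. We use the vectors $\pi(Q)b_e$ and $\pi(Q)a_e$ that span $\mathcal K_{v'}$. For $\zeta=\pi(Q)b_e$, (3.3) gives

$$\langle\zeta,A^j\zeta\rangle=\tau\big(Q^*(P^*P)^jQ\big)\le\|Q\|^2\|P\|^{2j}.$$

For $\zeta=\pi(Q)a_e$, Lemma 3.6 gives $\langle\zeta,A^j\zeta\rangle=\phi_e(Q^*(P^*P)^jQ)$. Hence

$$\|\pi(P)\|\le\max\Big\{\|P\|,\ \sup_{e,\ Q\in\mathcal A_{v',o(e)}}\ \lim_j\phi_e\big(Q^*(P^*P)^jQ\big)^{1/(2j)}\Big\}.\tag{4.1}$$

*Step 3: proof of (2).* For the trivial layering, (4.1) says that $\|\pi(P)\|\le\|P\|_*$. Conversely, (1) gives $\|\pi(P)\|\ge\tau((P^*P)^j)^{1/(2j)}$ for all $j$, so $\|\pi(P)\|\ge\|P\|$. By Lemma 3.6, each limit in the definition of $\|P\|_*$ exists and is at most $\|\pi(P)\|$. Thus $\|\pi(P)\|=\|P\|_*$ for every free ultrafilter, which proves (2).

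*Step 4: proof of (3).* Let $r>\max(1,\rho)$. In (4.1), the element $Q^*(P^*P)^jQ$ is layered and has degree at most $2jn+2\deg Q$. Its $L^2$ norm is at most $\|Q\|^2\|P\|^{2j}$. Lemma 3.2 gives

$$\phi_e\big(Q^*(P^*P)^jQ\big)\le C\,r^{jn+\deg Q}\|Q\|^2\|P\|^{2j}.$$

Take $2j$-th roots and let $j\to\infty$. Then (4.1) yields $\|P\|_*\le r^{n/2}\|P\|$. Finally let $r$ decrease to $\max(1,\rho)$.

*Step 5: proof of (4).* The $a_e$ are unit vectors, so Lemma 3.6 gives $\|P\|_*\ge|\langle a_e,\Phi(P)a_f\rangle|$. Take for $P$ the polynomial of Lemma 3.4. ∎

## 5 Application

We return to the MLP (1.1). Assume that each $\varphi^\ell$ is Lipschitz and not identically zero, and that a bounded version of its derivative is continuous almost everywhere. Assume that $z=x^0$ is independent of the weights and satisfies (n2) with $r_0>0$.

The MLP is the network with $s(\ell)=\ell$, $p^\ell=\sigma_\ell x^{\ell-1}$ and $y^\ell=h^\ell$. In the notation of Section 1.1, there is one arrow for each letter, with $a_\ell=X_{\ell-1}$ and $a_{\bar\ell}=G_\ell$, and $\Delta=(\Delta_1,\dots,\Delta_L)$.

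To check (n4), note that $x^{\ell-1}\ne0$ for large $N$ by Proposition 2.3. Given a nonzero $x^{\ell-1}$, each $h_i^\ell$ has a density, so it is almost surely a continuity point of $(\varphi^\ell)'$. The value at such a point lies in the support of $\Delta_\ell$. Since the $\Delta_\ell$ are independent, $K$ is the product of these supports. Theorem 4.1 therefore applies, and the transfer matrix of the trivial layering is (1.4).

### 5.1 The Whole Family

**Corollary 5.1.**

1. *For ReLU and $\mathbb EZ=0$, the families (1.3) are strongly asymptotically free if and only if $L\le2$.*
2. *For ReLU, $L=2$ and $x^0=(1,\dots,1)$, they are not strongly asymptotically free.*
3. *For $\tanh$ and $L=2$, they are strongly asymptotically free if and only if*
$$\mathbb E\tanh^4(\sqrt{q_1}G_1)\le\tfrac32\big(\mathbb E\tanh^2(\sqrt{q_1}G_1)\big)^2.$$
*This holds for all large $q_1$ and fails for all small $q_1$.*

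*Proof.* For ReLU, $\Delta$ records the signs of the $G_\ell$, and $X_\ell=\sqrt2\max(G_\ell,0)$. Put $\kappa=2/\pi$. For $\ell\ge1$,

$$\|\mathbb E[G_\ell|\Delta]\|_2^2=\|\mathbb E[X_\ell|\Delta]\|_2^2=\kappa,\qquad\|\mathbb E[X_\ell G_\ell|\Delta]\|_2^2=1,$$

$$\operatorname{Var}\mathbb E[G_\ell^2|\Delta]=0,\qquad\operatorname{Var}\mathbb E[X_\ell^2|\Delta]=1.$$

Variables from different layers are conditionally independent given $\Delta$. Since $B$ is nonnegative, $\rho$ is at least the spectral radius of any principal submatrix.

If $\mathbb EZ=0$, row $1$ and column $\bar1$ vanish. For $L=1$ this gives $\rho=0$. For $L=2$, the remaining block on $\{2,\bar2\}$ is $\begin{pmatrix}\kappa^2&1\\0&\kappa^2\end{pmatrix}$, so $\rho=\kappa^2<1$. For $L\ge3$, the block on $\{2,3\}$ is $\begin{pmatrix}\kappa^2&\kappa^2\\1&\kappa^2\end{pmatrix}$, so $\rho\ge\kappa^2+\kappa>1.04$.

For the constant input, the block on $\{1,2\}$ is $\begin{pmatrix}\kappa&\kappa\\1&\kappa^2\end{pmatrix}$. Both row sums exceed $1$, so $\rho>1$.

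For $\tanh$, conditioning on $\Delta$ is conditioning on the $|G_\ell|$. Thus $\mathbb E[G_\ell|\Delta]=\mathbb E[X_\ell|\Delta]=0$ for $\ell\ge1$. Again row $1$ and column $\bar1$ vanish. The remaining block is $\begin{pmatrix}0&\mathbb EX_1^4-1\\2&0\end{pmatrix}$, so $\rho^2=2(\mathbb EX_1^4-1)$. Finally, $\mathbb EX_1^4$ tends to $3$ as $q_1\to0$ and to $1$ as $q_1\to\infty$. ∎

In [7], only $\|x^0\|\to r_0$ is assumed of the input. Parts (1) and (2) show that this is insufficient for Theorem 4.1(2). If the input alternates with the parity of $N$ between the two cases, some polynomial has two different subsequential limit norms.

### 5.2 Polynomials That Follow the Layers

The *natural layering* has layers $0,\dots,L$, with $o(\ell)=\ell-1$ and $o(\bar\ell)=\ell$. Layer $\ell\ge1$ carries $\Delta_\ell$, and $\mathcal D_0=\mathbb C$. Denote the corresponding spectral radius by $\rho_{\rm nat}$.

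For this layering, the assumption $\|x^0\|\to r_0$ does suffice. Write $x^0=\|x^0\|\,U(1,\dots,1)^\top$ with $U$ orthogonal and $x^0$-measurable, and replace $O_1$ by $O_1U$. The new network satisfies (n1)–(n4) and has the same $D_\ell$. A layered polynomial changes only by orthogonal factors at its ends, so its norm is unchanged.

Put

$$\alpha_\ell=\operatorname{Var}\mathbb E[G_\ell^2\mid\Delta_\ell],\qquad\beta_\ell=\operatorname{Var}\mathbb E[X_\ell^2\mid\Delta_\ell],\qquad\gamma_\ell=\big\|\mathbb E[X_\ell G_\ell\mid\Delta_\ell]\big\|_2^2,$$

and let $\alpha,\beta,\gamma$ be their maxima over $1\le\ell\le L$.

**Proposition 5.2.** *If $\alpha\beta=0$, then $\rho_{\rm nat}=0$. In all cases, $\rho_{\rm nat}\le\gamma+\sqrt{\alpha\beta}$. If $\alpha_\ell,\beta_\ell,\gamma_\ell$ do not depend on $\ell$ and $L\ge2$, then*
$$\rho_{\rm nat}^{\,L-1}\ge\sqrt{\alpha\beta}\,\big(\gamma+\sqrt{\alpha\beta}\big)^{L-2}.$$
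*In that case, layered polynomials have their free limit norms at every depth if and only if $\alpha\beta=0$ or $\gamma+\sqrt{\alpha\beta}\le1$.*

*Proof.* The only possibly nonzero entries of the transfer matrix are

$$B_{\bar\ell,\ell}=\alpha_\ell\quad(1\le\ell\le L),\qquad B_{\ell+1,\overline{\ell+1}}=\beta_\ell,\quad B_{\ell+1,\ell}=B_{\bar\ell,\overline{\ell+1}}=\gamma_\ell\quad(1\le\ell<L).$$

Every cycle of entries uses both an $\alpha_\ell$ and a $\beta_\ell$, so $B$ is nilpotent if $\alpha\beta=0$. Otherwise, a diagonal conjugation multiplies the $\alpha_\ell$ by $\sqrt{\beta/\alpha}$ and the $\beta_\ell$ by $\sqrt{\alpha/\beta}$. All row sums are then at most $\gamma+\sqrt{\alpha\beta}$.

The lower bound is immediate if $\alpha\beta\gamma=0$. Otherwise, delete the indices $1,\bar1$ from the conjugated matrix. The remaining matrix is irreducible and has the same spectral radius. Its row sums $m_e$ equal $\sqrt{\alpha\beta}$ for $e\in\{2,\bar L\}$, and $\gamma+\sqrt{\alpha\beta}$ for the other $2L-4$ rows.

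Dividing each row by its sum gives a doubly stochastic matrix $(p_{ef})$. For a positive Perron vector $\mathbf x$, the arithmetic–geometric mean inequality gives $\rho_{\rm nat}\mathbf x_e\ge m_e\prod_f\mathbf x_f^{p_{ef}}$. Multiplying over $e$ yields $\rho_{\rm nat}^{2L-2}\ge\prod_em_e$, which is the stated bound. The last assertion follows from Theorem 4.1. ∎

**Example 5.3.**

(a) *ReLU and leaky ReLU.* Here $\Delta_\ell$ depends only on the sign of $G_\ell$. Hence $\alpha=0$ and $\rho_{\rm nat}=0$, in agreement with the sign symmetry of [13].

(b) *Sigmoid.* We show that $\rho_{\rm nat}\le1$ at every depth if all $q_\ell\le1$. Write $G=G_\ell$, $t=\tanh(\sqrt{q_\ell}G/2)$ and $m=\mathbb Et^2\le q_\ell/4\le1/4$. Then $X_\ell=(1+t)/\sqrt{1+m}$, and $\Delta_\ell$ generates the same $\sigma$-algebra as $|G|$. Therefore

$$\alpha_\ell=2,\qquad\beta_\ell=\frac{\operatorname{Var}(t^2)}{(1+m)^2},\qquad\gamma_\ell=\frac{\mathbb E[t^2G^2]}{1+m}.$$

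The ratio $t^2/G^2$ decreases with $|G|$, while $G^2$ and $t^2$ increase. Chebyshev's association inequality under the probability measure $G^2\,d\mathbb P$ gives $\mathbb E[t^2G^2]\le3m$ and $\mathbb Et^4\le m\,\mathbb E[t^2G^2]\le3m^2$. Hence $\gamma\le3/5$ and $\beta\le2/25$, so $\gamma+\sqrt{\alpha\beta}\le1$. Since $r_\ell^2=(1+m)/4\le5/16$, the condition $q_\ell\le1$ holds in every layer when $q_1\le1$ and all $\sigma_\ell^2\le3$.

(c) *Hyperbolic tangent.* Suppose that the $q_\ell$ are all equal. Then $\alpha=2$, $\beta>0$, and $\gamma=\mathbb E[X_1^2G_1^2]\ge1$ by the association inequality. At every sufficiently large depth, some layered polynomial therefore has a limit norm strictly above its free norm.

### 5.3 Jacobian and Fisher Information Matrix

Let $\xi_L$ and $\mu_L$ be the limit spectral distributions of $JJ^\top$ and $H_L$, which are computed in [7, Section 5].

**Corollary 5.4.** *Almost surely, $\|J\|$ and $\|H_L\|$ converge, and*
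$$\max\operatorname{supp}\xi_L\le\lim\|J\|^2\le\max(1,\rho_{\rm nat})^{L}\,\max\operatorname{supp}\xi_L,$$
$$\max\operatorname{supp}\mu_L\le\lim\|H_L\|\le\max(1,\rho_{\rm nat})^{L-1}\,\max\operatorname{supp}\mu_L.$$
*If $\rho_{\rm nat}\le1$, the spectra of $JJ^\top$ and $H_L$ converge in Hausdorff distance to these supports.*

*Proof.* Replacing $\hat q_\ell$ in (1.2) by its limit $r_\ell^2$ changes $H_L$ by $o(1)$ in norm. Then $JJ^\top$ and $H_L$ come from positive elements of $\mathcal A_{LL}$, of degrees at most $2L$ and $2L-2$. Apply Theorem 4.1.

Every polynomial in either element also lies in $\mathcal A_{LL}$. If $\rho_{\rm nat}\le1$, the norms of all these polynomials converge to their free values. By approximation, so do the norms of all continuous functions of either element. This is equivalent to Hausdorff convergence of the spectra. ∎

In the next statement, the perturbed activation Jacobians need not be close to the original ones in operator norm. For ReLU, a single change of sign already puts them at distance $1$.

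**Corollary 5.5.** *Suppose that every value of $(\varphi^\ell)'$ lies in the support of $\Delta_\ell$. This holds for $C^1$ activations and for ReLU with a one-sided derivative at $0$. Let $x'$ and $W_\ell'$ depend on the network in any measurable way, with*
$$\|x'-x^0\|\to0,\qquad\|W_\ell'-W_\ell\|\to0\qquad\text{almost surely}.$$
*Let $D_\ell'$ be the activation Jacobians of the perturbed network. Then every polynomial has the same almost sure limit norm at $(W',W'^\top,D')$ as at $(W,W^\top,D)$.*

*Proof.* Since the activations are Lipschitz, the perturbed preactivations satisfy $\|h'^\ell-h^\ell\|\to0$. The derivatives are bounded and almost everywhere continuous, so $D'$ satisfies (n4) for the original network. Apply Theorem 4.1 to $(O,D')$. Replacing $W$ by $W'$ then changes each polynomial by $o(1)$ in norm. ∎

## 6 Discussion

The dependence between weights and activations is carried, asymptotically, by finitely many directions. Normalized traces do not see them. Their effect on words of length $n$ has squared size of exponential order $\rho^n$, and operator norms detect it exactly when $\rho>1$.

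The setting of Section 2.1 also contains weights of the form $O_2\operatorname{diag}(z')O_1$, where $z'$ is a bounded column of $z$ with entries in the support of its nonzero limit $\Sigma$. Consider one such weight, followed by a bounded coordinatewise observation with limit $\Delta'$. Put $\Sigma$ in the middle layer and $\Delta'$ in the output layer. The transfer matrix has the form found in Proposition 5.2 for $L=2$, and

$$\rho^2=\frac{\operatorname{Var}(\Sigma^2)}{(\mathbb E\Sigma^2)^2}\,\operatorname{Var}\mathbb E[G_2^2\mid\Delta'].$$

The condition $\rho>1$ is the spectral threshold of [22, (4.15)]. Theorem 4.1 adds that at or below this threshold, no layered polynomial of any fixed degree exceeds its free norm in the limit.

When $\rho>1$, the theorem produces polynomials with outliers, but it does not assert that a prescribed polynomial such as $JJ^\top$ has one. We have also kept the depth and the degree fixed as $N\to\infty$. Rates of convergence, and the behavior of polynomials whose degree grows with $N$, are not addressed here.
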